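\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Adaptive Minimax Estimation of the Inverse Spectral Density in Multi-Attribute Gaussian Time Series Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimation of the block-sparse inverse power spectral density (PSD) of a stationary Gaussian time series is studied, for a graph with $p$ nodes, $m$ attributes per node and $s$ edges. The existing guarantee for penalized likelihood on $M$ frequency bands treats the PSD as constant on each band and the Fourier coefficients as independent. It gives a mean squared Frobenius error over the bands of order $(m^3p+m^4s)M\ln(mpM)/n$, and it needs the sample size $n$ to exceed $p$ by a large factor. We give a polynomial-time estimator that selects a frequency partition for each entry. It satisfies an oracle inequality when the eigenvalues of the PSD lie between known bounds, with no smoothness, mixing or incoherence condition and no restriction on $p$. In the bandwise constant model its risk is at most of order $[m^2M(p+s)+s\ln(ep^2/s)]/n$. Lower bounds show that it is minimax in this model and over Sobolev classes, where it adapts to the smoothness. We also sharpen the bound for the existing lasso, log-sum and SCAD estimators. Finally, we exhibit a model in which the last two beat the sparse-group lasso by a factor $\ln p$, however the lasso is tuned.
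\end{abstract}

\section{INTRODUCTION}\label{intro}
\IEEEPARstart{A}{conditional} independence graph (CIG) records which components of a multivariate time series remain dependent once all other components have been accounted for. In a multi-attribute model each of the $p$ nodes carries $m$ scalar series. For a stationary Gaussian process, two nodes are unlinked exactly when the corresponding $m\times m$ block of the inverse power spectral density (PSD) vanishes at all frequencies \cite{Dahlhaus}. Learning the model therefore means estimating a block-sparse matrix function of frequency.

Tugnait \cite{T25} estimates this function on $M$ bands of $K\approx n/(2M)$ Fourier frequencies, by penalizing the Whittle likelihood with a sparse-group lasso, log-sum or smoothly clipped absolute deviation (SCAD) penalty. Let $\Omega_0$ collect the $M$ true inverse PSD matrices, and let $s$ bound the number of edges. The main result, \cite[Theorem 1]{T25}, gives with high probability a minimizer, local for the non-convex penalties, such that
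\begin{equation}\label{old}
\|\hat\Omega-\Omega_0\|_F^2\le C\,\frac{(m^3p+m^4s)\,M\ln(mpM)}{K}.
\end{equation}
The theorem applies when the right side is below a constant, which requires $n\gtrsim(m^3p+m^4s)M^2\ln(mpM)$. It takes the PSD to be exactly constant over the Fourier frequencies of each band, and it uses the limiting independence of the Fourier coefficients. In this paper we find the optimal rate and attain it without these restrictions.

\subsection{RELATED WORK}
The bound (\ref{old}) extends the single-attribute analysis of \cite{T22}, which is based on \cite{Rothman}. Group penalties across frequencies appear in \cite{Jung}, and multi-attribute graphs for independent data in \cite{Kolar}. Minimax rates for sparse precision matrices from independent data are given in \cite{CLZ}.

Finite-sample bounds that account for temporal dependence are obtained in \cite{Fiecas,Deb,WSZ}, where each frequency is fitted separately with one bandwidth for all entries. The most recent of these papers, \cite{WSZ}, assumes irrepresentability and polynomially decaying dependence. Its entrywise rate is at best $n^{-2/5}$, up to logarithms. A group-penalized Whittle likelihood for chain graphs is analyzed in \cite{FQW}, also under irrepresentability. The time-domain method of \cite{T26} estimates the precision matrix of a finite delay embedding, whose order is chosen heuristically. These papers cover matters that we do not, such as uniformity in frequency, non-Gaussian data and long memory. We know of no earlier oracle inequality or minimax lower bound for the problem of \cite{T25}.

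We use several known ideas. Our penalty is of the model selection type \cite{BM}, with the dyadic partitions of \cite{Donoho}; model selection for a scalar spectrum is studied in \cite{Comte}. The algorithm is a form of iterative hard thresholding \cite{BD}, and the principle that a generous threshold compensates for poor conditioning is found in \cite{JTK,LB}. In linear regression, thresholding iterations are known to lose no logarithm on strong signals \cite{Ndaoud} and to exploit two levels of sparsity \cite{ZLLY}. That group size and $\ln p$ should add, and not multiply, is known for the group lasso \cite{Lounici}. Oracle rates for non-convex graphical estimators with independent data are proved in \cite{LW,STLZ}.

\subsection{OUR CONTRIBUTIONS}
Theorem 1 bounds the risk of a computable estimator by the sum, over blocks, of the best trade-off between approximation error and complexity. It holds for every PSD whose eigenvalues lie between the given bounds. Two facts make this possible. Clipping the periodogram node by node makes its fluctuations sub-Gaussian at negligible bias, whatever the value of $p$. Moreover, spectral leakage is always dominated by the same trade-off, so no assumption is needed to control it.

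Theorem 2 determines the minimax risk, up to constants, for bandwise constant and for Sobolev-smooth inverse PSDs. Theorem 3 improves (\ref{old}) for the objective function of \cite{T25} itself. Theorem 4 proves that the log-sum penalty can outperform the lasso, a question left open in \cite[Sec.~VII]{T25}.

\subsection{OUTLINE AND NOTATION}
Sec.~\ref{SM} describes the model, Sec.~\ref{PLL} the penalties and Sec.~\ref{opt} the algorithm. Theorems 1--3 are stated in Sec.~\ref{theory}. Sec.~\ref{ex} treats two examples analytically and contains Theorem 4. All proofs are in the Appendix.

We write $[p]=\{1,\dots,p\}$, $\iota=\sqrt{-1}$, and $A^H$ for the conjugate transpose. The Euclidean or operator norm is $\|\cdot\|$, and the Frobenius or Hilbert--Schmidt norm is $\|\cdot\|_F$. For $g=(q,\ell)\in[p]^2$, $A^g=A^{(q\ell)}$ is the $(q,\ell)$th $m\times m$ block of $A$. Functions of frequency have period one and satisfy $A(-f)=\overline{A(f)}$, so they are specified on $[0,1/2]$. Their norm is
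\[
\|A\|_2^2=\int_{-1/2}^{1/2}\|A(f)\|_F^2\,df .
\]
Inner products and dimensions are taken over the reals. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\beta_{\min}$ and $\beta_{\max}$ below.

\section{SYSTEM MODEL}\label{SM}
Node $q\in[p]$ carries a series $z_q(t)\in\mathbb R^m$, and $x(t)\in\mathbb R^{mp}$ stacks these series. We use two assumptions, of which Theorem 1 needs only the first.
\begin{itemize}
\item[(B1)] The process $x(t)$ is zero-mean, stationary and Gaussian. It has a PSD $S_0$ with $\beta_{\min}I\preceq S_0(f)\preceq\beta_{\max}I$ for all $f$, where $0<\beta_{\min}<\beta_{\max}$ are known.
\item[(B2)] With $\Phi_0=S_0^{-1}$, at most $s$ pairs $q<\ell$ have $\Phi_0^{(q\ell)}\not\equiv0$.
\end{itemize}
These correspond to (A4) and (A3) of \cite{T25}. We assume neither the summability of the autocovariances $R_h$ in (A1) nor the local constancy (A2) of that paper. Put
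\[
a=1/\beta_{\max},\qquad b=1/\beta_{\min},\qquad \kappa=b/a,
\]
so that $aI\preceq\Phi_0(f)\preceq bI$.

\subsection{PROBLEM FORMULATION}
The data are $x(0),\dots,x(n-1)$, with Fourier transform
\[
d(f)=n^{-1/2}\sum_{t=0}^{n-1}x(t)e^{-\iota2\pi ft}.
\]
The loss of an estimator $\hat\Phi$ is $\|\hat\Phi-\Phi_0\|_2^2$. If both functions are constant on $M$ equal bands of $[0,1/2]$, this loss equals $M^{-1}\|\hat\Omega-\Omega_0\|_F^2$. On this scale (\ref{old}) is of order $(m^3p+m^4s)M\ln(mpM)/n$.

\section{PENALIZED NEGATIVE LOG-LIKELIHOOD}\label{PLL}

\subsection{FIXED BANDS}\label{fixed}
We first recall the objective of \cite{T25}. Let $KM<n/2$. Band $k\in[M]$ consists of the frequencies $l/n$ with $(k-1)K<l\le kK$, and has center $\tilde f_k$. Let $\hat S_k$ be the average of $d(f)d(f)^H$ over the band. With $\Omega=[\Phi_1,\dots,\Phi_M]$ and $\Omega^g=[\Phi_1^g,\dots,\Phi_M^g]$, the objective is
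\begin{equation}\label{obj}
\bar{\mathcal L}(\Omega)=\sum_k\big\{\tr(\hat S_k\Phi_k)-\ln\det\Phi_k\big\}
+\alpha\sum_k\sum_{i\ne j}\rho_\lambda(|[\Phi_k]_{ij}|)
+(1-\alpha)m\sqrt M\sum_{q\ne\ell}\rho_\lambda(\|\Omega^{(q\ell)}\|_F).
\end{equation}
Its target is $\Omega_0=[\Phi_0(\tilde f_1),\dots,\Phi_0(\tilde f_M)]$. Here $\rho_\lambda(0)=0$, and for $u\ge0$ the three penalties are as follows.
\begin{itemize}
\item {\it Lasso}: $\rho_\lambda'(u)=\lambda$, with $\mu=0$.
\item {\it Log-sum}: $\rho_\lambda'(u)=\lambda\epsilon/(\epsilon+u)$, with $\mu=\lambda/\epsilon$.
\item {\it SCAD}: $\rho_\lambda'(u)=\min\{\lambda,(a_{\rm s}\lambda-u)_+/(a_{\rm s}-1)\}$, $a_{\rm s}>2$, with $\mu=1/(a_{\rm s}-1)$.
\end{itemize}
In each case $\rho'_\lambda$ is nonnegative and nonincreasing, $\rho_\lambda'(0)=\lambda$, and $\rho_\lambda(u)+\mu u^2/2$ is convex.

\subsection{DATA-DRIVEN BANDS}\label{adaptive}
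Fix integers $M,r\ge1$ with
\begin{equation}\label{nmin}
n\ge2M(m+\ln n).
\end{equation}
Divide $[0,1/2)$ into $M$ equal \emph{root bands}. Without prior information one takes $M=1$. Let $N$ be the largest number of the form $2^jM$ for which $K_0:=n/(2N)\ge m+\ln n$, and divide $[0,1/2)$ into $N$ equal \emph{cells}. Let $\Pi$ denote averaging over each cell. For this estimator, $\hat S=\Pi(dd^H)$, with value $\hat S_k$ on cell $k$. We clip it node by node:
\begin{equation}\label{clip}
\tilde S_k=G_k\hat S_kG_k,\qquad
G_k=\operatorname{diag}\big(\chi(\hat S_k^{(11)}),\dots,\chi(\hat S_k^{(pp)})\big),\qquad
\chi(u)=\min\{1,6\sqrt{\beta_{\max}/u}\}.
\end{equation}
Here $\chi$ acts on eigenvalues and $\chi(0)=1$.

A partition is \emph{admissible} if it arises from the root bands by repeated bisection without splitting a cell. A \emph{model} $T$ consists of a set $\mathcal A\subseteq[m]^2$ and an admissible partition $\mathcal P_{uv}$ for each $(u,v)\in\mathcal A$. We also write $T$ for the linear space of $m\times m$ functions such that
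\begin{itemize}
\item the function is constant on each cell, and its entries outside $\mathcal A$ vanish;
\item on each interval of $\mathcal P_{uv}$, entry $(u,v)$ is a complex polynomial of degree less than $r$ in the cell index.
\end{itemize}
Let $P_T$ be the orthogonal projection onto this space. The complexity of $T$ is
\begin{equation}\label{cost}
\cC(T)=(r+2)\sum_{(u,v)\in\mathcal A}|\mathcal P_{uv}|+|\mathcal A|\ln\frac{em^2}{|\mathcal A|},
\end{equation}
with $\cC(T)=0$ when $\mathcal A$ is empty. We penalize the negative log-likelihood $\int\{\tr(\tilde S\Phi)-\ln\det\Phi\}\,df$ by charging each block in proportion to the complexity of its model. A nonzero off-diagonal block is charged an additional $\tau\ge1$ units.

\section{OPTIMIZATION}\label{opt}
Set $\lambda_0=48\kappa^2a/\sqrt n$ and start from $\Phi=aI$. Repeat the following steps at least $\kappa^2\ln n$ times.
\begin{itemize}
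\item[1.] {\it Gradient step.} Compute $Y=\Phi+a^2(\Phi^{-1}-\tilde S)$ on each cell.
\item[2.] {\it Selection.} For each block $g$, find a model $\hat T$ maximizing $\|P_TY^g\|_2^2-\lambda_0^2\cC(T)$. If $g$ is diagonal or the maximum exceeds $\lambda_0^2\tau$, keep the block and set $W^g=P_{\hat T}Y^g$. Otherwise set $W^g=0$.
\item[3.] {\it Projection.} On each cell, form $(W+W^H)/2$ and move each eigenvalue to the nearest point of $[a,b]$. The result is the new $\Phi$.
\end{itemize}
The outputs are the last $\Phi$ and the last $W$. We denote them by $\hat\Phi$, which is positive definite, and $\hat W$, whose nonzero blocks give a graph. The guarantees concern these iterates, so no global minimizer of a non-convex function has to be found.

Step 2 can be carried out exactly. For each entry, the best partition is found from the cells upward, by comparing the penalized fit on an interval with the sum of the best fits on its halves. The $m^2$ resulting gains are then sorted, and the best value of $|\mathcal A|$ is read off. For fixed $r$, an iteration costs $O(nm^2p^3)$ operations, counting an eigendecomposition at cubic cost. The matrices $\hat S_k$ are explicit linear combinations of the sample autocovariances.

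\section{THEORETICAL ANALYSIS}\label{theory}
The ideal risk of block $g$ is
\[
\cR_g=\min_T\Big\{\|\Phi_0^g-P_T\Phi_0^g\|_2^2+\frac{\cC(T)}{n}\Big\}.
\]
Let $\cW$ be the set of off-diagonal blocks with $\|\Phi_0^g\|_2\le2\kappa^2\lambda_0\sqrt\tau$. It consists of the non-edges and the \emph{weak} edges, whose squared norm is at most of order $\tau/n$. Define
\begin{equation}\label{ideal}
\cR=\sum_{g\notin\cW}\cR_g+\sum_{g\in\cW}\|\Phi_0^g\|_2^2 .
\end{equation}

{\it THEOREM 1 (Oracle Inequality)}. Assume (B1) and (\ref{nmin}). For every $p\ge1$ and $\tau\ge1$,
\begin{equation}\label{oracle}
\E\|\hat\Phi-\Phi_0\|_2^2\le C\Big(\cR+\frac{p^2e^{-\tau}}{n}\Big).
\end{equation}
If $\tau\ge\ln p$, the right side is at most $C\cR$. Moreover, with probability at least $1-2p^2e^{-\tau}$,
\begin{equation}\label{hp}
\|\hat\Phi-\Phi_0\|_2^2\le C\Big(\cR+\frac{(p^2-|\cW|)\,\tau}{n}\Big).
\end{equation}
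The same bounds hold for $\hat W$. $\quad\bullet$

The proof is in Appendix \ref{appA}.

{\it REMARK 1}. With $\tau=\ln(ep)$, the tuning involves neither sparsity nor smoothness. Each entry pays for the number of intervals that it needs, so a sharp spectral feature in one entry does not force narrow bands on the others. Zeros inside a block are exploited as well. The factor $\ln p$ enters (\ref{oracle}) only through the weak edges. Under (B2), $p^2-|\cW|\le p+2s$. If all edges have $\|\Phi_0^g\|_2\ge\nu$, then thresholding $\|\hat\Phi^g\|_2$ at $\nu/2$ misclassifies at most $4\|\hat\Phi-\Phi_0\|_2^2/\nu^2$ pairs. $\quad\Box$

We next consider two classes of processes satisfying (B1) and (B2). In $\mathcal F_{\rm band}$, the function $\Phi_0$ is constant on the interior of each of the $M$ root bands. This is the continuous-frequency form of the model in \cite{T25}. In $\mathcal F_\gamma$, the Fourier coefficients $A_h$ of $\Phi_0$ satisfy
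\begin{equation}\label{sob}
\sum_h|h|^{2\gamma}\|A_h\|_F^2\le L^2mp,
\end{equation}
where $\gamma,L>0$. For instance, (\ref{sob}) holds if $\sum_h|h|^\gamma\|A_h\|\le L$. Put
\[
\vartheta=\frac{m(p+s)}{pn},\qquad
\Lambda=s\min\Big\{m,\frac{\ln(ep^2/s)}{n}\Big\}.
\]

{\it THEOREM 2 (Minimax Rates)}. Let $1\le s\le p(p-1)/2$ and assume (\ref{nmin}), with $M=1$ in the case of $\mathcal F_\gamma$. With infima over all estimators,
\begin{align}
\inf_{\check\Phi}\sup_{\mathcal F_{\rm band}}\E\|\check\Phi-\Phi_0\|_2^2&\asymp\min\Big\{mp,\ \frac{m^2M(p+s)}{n}+\Lambda\Big\},\label{mm1}\\
\inf_{\check\Phi}\sup_{\mathcal F_\gamma}\E\|\check\Phi-\Phi_0\|_2^2&\asymp\min\Big\{mp,\ mp\,\vartheta^{2\gamma/(2\gamma+1)}+\Lambda\Big\}.\label{mm2}
\end{align}
Both rates are attained by $\hat\Phi$ with $\tau=\ln(ep^2/(p+s))$, the second for every $\gamma\in(0,r]$ and $L>0$. The constants depend only on $\beta_{\min},\beta_{\max},r$ and, in (\ref{mm2}), on $\gamma,L$. $\quad\bullet$

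The proof is in Appendix \ref{appB}.

{\it REMARK 2}. If $s\le p^{2-c}$ for a fixed $c>0$, the choice $\tau=\ln(ep)$ gives the same rates without knowledge of $s$. Since $\|\Phi_0\|_2^2\asymp mp$, Theorem 2 also shows when the relative error can vanish. For $s\asymp p$ in $\mathcal F_{\rm band}$, subject to (\ref{nmin}), this happens exactly when $n\gg mM+(\ln p)/m$. In the same case, (\ref{old}) is available only for $n\gtrsim m^4pM^2\ln(mpM)$. $\quad\Box$

We now return to the objective (\ref{obj}), with the unclipped $\hat S_k$ of Sec.~\ref{fixed}. Let
\[
B^2=\sum_{k=1}^M\|\E\hat S_k-S_0(\tilde f_k)\|_F^2 .
\]
Let $\omega$ be the smallest modulus of a nonzero off-diagonal entry of the matrices $\Phi_0(\tilde f_k)$. If there is no such entry, read $\rho'_\lambda(\omega)$ as zero.

{\it THEOREM 3 (Lasso, Log-Sum and SCAD)}. Assume (B1) and (B2). Let $0\le\alpha<1$, $\tau\ge1$, $K\ge m+\ln n+\tau$ and
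\begin{equation}\label{lam}
\lambda=\frac{17\beta_{\max}}{1-\alpha}\sqrt{\frac{m^2M+\tau}{m^2MK}},\qquad m\sqrt M\,\mu\le\frac{\beta_{\min}^2}{8}.
\end{equation}
Then (\ref{obj}) has a unique minimizer $\hat\Omega$ subject to $0\prec\Phi_k\preceq2bI$, $k\in[M]$. For each $z>0$, with probability at least $1-2p^2e^{-\tau}-e^{-z}$,
\begin{equation}\label{new}
\|\hat\Omega-\Omega_0\|_F^2\le C\Big[B^2+(p+s)\Big(\frac{m^2M+z}{K}+m^2M\rho_\lambda'(\omega)^2\Big)\Big].
\end{equation}
If $S_0$ is constant on each interval $|f-\tilde f_k|<K/(2n)$, then $B^2\le CmpM/K$, and $B^2$ can be omitted. $\quad\bullet$

The proof is in Appendix \ref{appC}.

{\it REMARK 3}. We compare Theorem 3 with \cite[Theorem 1]{T25}.
\begin{itemize}
\item[(i)] Fix $\alpha<1$ and let $z=\tau$ be a multiple of $\ln(mp)$, which gives the confidence level of \cite{T25}. Since $\rho'_\lambda\le\lambda$, the bound for a bandwise constant PSD is $C(p+s)(m^2M+\ln(mp))/K$. This improves (\ref{old}) by at least a factor of order $\min\{m\ln(mpM),m^3M\}$.
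\item[(ii)] The bound need not be small, and $\lambda$ does not depend on $s$. When the bound is below $b^2$, the constraint $\Phi_k\preceq2bI$ is inactive. Then $\hat\Omega$ is a local minimizer of the unconstrained problem, and a global one for the lasso.
\item[(iii)] The curvature condition in (\ref{lam}) is void for the lasso. Otherwise it has the form of the condition in \cite[Theorem 2]{T25}. Theorem 1 of \cite{T25} uses other conditions in its place, and it also allows $\alpha=1$. $\quad\Box$
\end{itemize}

\section{EXAMPLES}\label{ex}

\subsection{THE NEED FOR A BIAS TERM}
Let $w(t)$ be standard Gaussian white noise, and consider the two processes $x(t)=w(t)\pm\frac12w(t-n)$. Their PSDs are $(\frac54\pm\cos2\pi nf)I$, which equal $\frac94I$ and $\frac14I$, respectively, at every Fourier frequency. Thus both satisfy (A1)--(A4) of \cite{T25} at this $n$. Yet in both cases the $n$ observations are independent $\mathcal N(0,\frac54I)$ vectors. Constancy at the Fourier frequencies therefore cannot give a uniform finite-sample guarantee, and a term such as $B$ is necessary.

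\subsection{LASSO VERSUS NON-CONVEX PENALTIES}
Let $A$ be the adjacency matrix of a perfect matching on $[p]$, and let $\mathbf 1\in\mathbb R^m$ be the vector of ones. Consider the white process with
\begin{equation}\label{match}
\Phi_0=I+\tfrac1{2m}\,A\otimes\mathbf 1\mathbf 1^\top .
\end{equation}
It satisfies (B1) and (B2) with $a=1/2$, $b=3/2$ and $s=p/2$.

{\it THEOREM 4 (Separation)}. In model (\ref{match}), fix $m$ and $M$. Let $p\to\infty$ through multiples of four, with $p\ln p/n\to0$ and $KM/n\to1/2$.
\begin{itemize}
\item[(i)] There is $c=c(m,M)>0$ such that, with probability tending to one, every lasso minimizer of (\ref{obj}) satisfies $\|\hat\Omega-\Omega_0\|_F^2\ge c\,p\ln p/n$, simultaneously for all $\lambda\ge0$ and $\alpha\in[0,1]$.
\item[(ii)] Fix $\alpha<1$, and take $\tau=3\ln p$ and $\lambda$ as in (\ref{lam}). For log-sum with $\epsilon=18m\sqrt M\lambda$, and for SCAD with $a_{\rm s}=1+18m\sqrt M$, the estimator of Theorem 3 satisfies $\|\hat\Omega-\Omega_0\|_F^2=O_P(p/n)$. $\quad\bullet$
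\end{itemize}
The proof is in Appendix \ref{appC}. The estimator of Sec.~\ref{opt} with $\tau=\ln(ep)$ also has risk $O(p/n)$ here, because eventually no edge is weak.

\section{CONCLUSIONS}
Under eigenvalue bounds alone, the inverse PSD of a multi-attribute Gaussian time series can be estimated in polynomial time within a constant factor of the ideal risk (\ref{ideal}). This yields the minimax rate in $n,p,m,s$ and $M$, together with adaptation to unknown smoothness. The constants grow with the condition number $\kappa$ and have not been optimized. Adaptation to unknown eigenvalue bounds and a numerical study of the algorithm remain to be done.

\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{PROOF OF THEOREM 1}\label{appA}
Write $\beta=\beta_{\max}$. Let $X\in\mathbb R^{mpn}$ stack the data, and let $X_q$ and $d_q(f)$ be the parts of $X$ and $d(f)$ that belong to node $q$. By (B1) and Parseval's identity, the covariance of $X$ lies between $\beta_{\min}I$ and $\beta I$. Also
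\begin{equation}\label{fejer}
\E\,d(f)d(f)^H=\sum_{|h|<n}\Big(1-\frac{|h|}n\Big)R_he^{-\iota2\pi fh}=(F_n*S_0)(f)\preceq\beta I,
\end{equation}
where the Fej\'er kernel $F_n$ is a probability density.

We use two standard inequalities \cite[Chs.~3 and 5]{BLM}. If a Gaussian vector $V$ has covariance at most $\sigma^2I$, then $\Var\varphi(V)\le\sigma^2\E\|\nabla\varphi(V)\|^2$ for smooth $\varphi$. If $\varphi$ is $L_0$-Lipschitz, then
\begin{equation}\label{conc}
\E e^{\varphi(V)-\E\varphi(V)}\le e^{\sigma^2L_0^2/2},\qquad
P\big(\varphi(V)>\E\varphi(V)+u\big)\le e^{-u^2/(2\sigma^2L_0^2)}.
\end{equation}
The first lemma is a block form of a known bound on nonlinear correlations of Gaussian variables; see \cite{GZ}. We include a proof.

{\it LEMMA 1}. For continuous real functions $\psi_q$ of at most linear growth,
\[
\Var\sum_q\psi_q(X_q)\le\kappa\sum_q\Var\psi_q(X_q).\quad\bullet
\]

{\it PROOF}. Write $X=V+\sqrt{\beta_{\min}}\,w$, where $w$ is standard Gaussian and $V$ is an independent Gaussian vector with covariance at most $(\beta-\beta_{\min})I$. Given $V$, the $\psi_q$ are independent. Let $\bar\psi_q(V_q)=\E[\psi_q\mid V]$. Then $\nabla\bar\psi_q=\beta_{\min}^{-1/2}\E[w_q\psi_q\mid V]$, so Bessel's inequality gives $\|\nabla\bar\psi_q\|^2\le\Var(\psi_q\mid V)/\beta_{\min}$. Hence
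\[
\Var\sum_q\psi_q=\sum_q\E\Var(\psi_q\mid V)+\Var\sum_q\bar\psi_q
\le\big(1+(\kappa-1)\big)\sum_q\E\Var(\psi_q\mid V).
\]
Finally, $\E\Var(\psi_q\mid V)\le\Var\psi_q$. $\quad\blacksquare$

The next lemma covers both versions of $\hat S_k$. Let $\hat S_k=\int dd^H\,d\nu_k$, where the probability measures $\nu_k$ satisfy
\begin{equation}\label{pars}
\sum_k\int\|d_q(f)\|^2\,d\nu_k(f)\le\frac{\|X_q\|^2}{2K}\quad\text{for every real }X_q .
\end{equation}
By Parseval's identity and conjugate symmetry, (\ref{pars}) holds for the bands of Sec.~\ref{fixed}. It also holds, with $K=K_0$, for the cells of Sec.~\ref{adaptive}. Define $\tilde S_k$ by (\ref{clip}), and put $\xi_k=\tilde S_k-\E\tilde S_k$ and $\xi^g=(\xi_k^g)_k$.

{\it LEMMA 2}. Assume (B1), (\ref{pars}) and $K\ge m+\ln n$.
\begin{itemize}
\item[(i)] For each $k$, $P(\tilde S_k\ne\hat S_k)\le pe^{-4(K-m)}$.
\item[(ii)] For each $k$, $\|\E\tilde S_k-\E\hat S_k\|_F\le4\beta\sqrt{\kappa p}/n^2$.
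\item[(iii)] For each $g$ and each orthogonal projection $P$ of rank $D$,
\[
\E\exp\Big(\frac{K\|P\xi^g\|_F^2}{288\beta^2}\Big)\le2^{D/2}.\quad\bullet
\]
\end{itemize}

{\it PROOF}. Define $H_{qk}:L^2(\nu_k)\to\mathbb C^m$ by $H_{qk}\varphi=\int d_q\varphi\,d\nu_k$, so that $\hat S_k^{(q\ell)}=H_{qk}H_{\ell k}^H$. The operator $\tilde H_{qk}=\chi(\hat S_k^{(qq)})H_{qk}$ is $H_{qk}$ with its singular values capped at $6\sqrt\beta$, and $\tilde S_k^{(q\ell)}=\tilde H_{qk}\tilde H_{\ell k}^H$. Capping is the Hilbert--Schmidt projection onto an operator norm ball. It is therefore $1$-Lipschitz.

(i) For a unit vector $v\in\mathbb C^m$, the variable $\|H_{qk}^Hv\|$ has mean at most $\sqrt\beta$ by (\ref{fejer}). It is $(2K)^{-1/2}$-Lipschitz in $X$ by (\ref{pars}). Take a $1/2$-net of the unit sphere with at most $5^{2m}$ points. Then $\|H_{qk}\|$ is at most twice the maximum over the net, and (\ref{conc}) gives, for $u\ge0$,
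\begin{equation}\label{tail}
P\big(\|H_{qk}\|>(6+2u)\sqrt\beta\big)\le25^me^{-K(2+u)^2}\le e^{-4(K-m)}e^{-Ku^2}.
\end{equation}
Set $u=0$ and sum over $q$.

(ii) Stack the operators over $q$ to form $H$ and $\tilde H$, and let $E=\tilde H-H$. Each $H_{qk}$ has rank at most $m$, so integrating (\ref{tail}) gives
\[
\E\|E\|_F^2\le pm\cdot4\beta e^{-4(K-m)}/K\le4\beta p/n^4 .
\]
For fixed $f$ and $v\in\mathbb C^{mp}$, the functions $v_q^H\chi(\hat S_k^{(qq)})d_q(f)$ are odd in $X_q$ and so have mean zero. Apply Lemma 1 to their real and imaginary parts, and integrate with respect to $\nu_k$. Since $\tilde S_k^{(qq)}\preceq\hat S_k^{(qq)}$,
\[
v^H(\E\tilde S_k)v\le\kappa\sum_qv_q^H(\E\tilde S_k^{(qq)})v_q\le\kappa\beta\|v\|^2 .
\]
Now $\tilde S_k-\hat S_k=\tilde HE^H+EH^H$. For any fixed matrix $V$ with $\|V\|_F=1$, the Cauchy--Schwarz inequality gives
\[
|\E\tr(V^H\tilde HE^H)|^2\le\E\|V^H\tilde H\|_F^2\;\E\|E\|_F^2\le\kappa\beta\cdot4\beta p/n^4 .
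\]
The term $EH^H$ obeys the same bound by (\ref{fejer}). This proves (ii).

(iii) When $X$ is changed, with increments denoted by $\delta$, we have
\[
\|\delta\tilde S_k^{(q\ell)}\|_F\le6\sqrt\beta\,\big(\|\delta H_{qk}\|_F+\|\delta H_{\ell k}\|_F\big).
\]
By (\ref{pars}), the map $X\mapsto\xi^g$ is Lipschitz with squared constant $72\beta/K$. Thus (\ref{conc}) gives $\E e^{\langle V,\xi^g\rangle}\le e^{\sigma^2\|V\|_F^2/2}$ for all $V$, where $\sigma^2=72\beta^2/K$. Following the usual linearization of a square, put $V=w/(\sqrt2\sigma)$, with $w$ an independent standard Gaussian vector in the range of $P$. Averaging over $w$ yields
\[
\E e^{\|P\xi^g\|_F^2/(4\sigma^2)}\le\E e^{\|w\|^2/4}=2^{D/2}.\quad\blacksquare
\]

For the rest of this appendix we use the cells of Sec.~\ref{adaptive}. Let $T_g$ attain $\cR_g$. The empty model shows that $\cR_g\le\|\Phi_0^g\|_2^2$, so $\sum_g\cR_g\le\cR$. Each diagonal entry of $\Phi_0$ is either omitted from its model, at cost at least $a^2$, or included, at cost at least $1/n$. Similarly, an off-diagonal $g\notin\cW$ has $\cR_g\ge\min\{\lambda_0^2,1/n\}$. Consequently
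\begin{equation}\label{floor}
\frac{mp+(p^2-|\cW|)}{n}\le C\cR .
\end{equation}

{\it LEMMA 3 (Leakage)}. $\|\E\tilde S-S_0\|_2^2\le C\cR$. $\quad\bullet$

{\it PROOF}. By Lemma 2(ii) and (\ref{floor}), it suffices to treat $\E\hat S=\Pi(F_n*S_0)$. We have
\[
\|\E\hat S-S_0\|_2\le\|\Pi S_0-S_0\|_2+\|F_n*S_0-S_0\|_2 .
\]
Let $\Psi$ have blocks $P_{T_g}\Phi_0^g$. It is constant on cells and $\|\Psi-\Phi_0\|_2^2\le\cR$. Inversion is $\beta^2$-Lipschitz in the Frobenius norm on matrices $\succeq aI$, and $\Pi$ gives the best approximation that is constant on cells. Hence
\[
\|\Pi S_0-S_0\|_2\le\|(\Pi\Phi_0)^{-1}-S_0\|_2\le\beta^2\|\Pi\Phi_0-\Phi_0\|_2\le\beta^2\sqrt\cR .
\]
For the second term, put $y=2\pi h/n$ and note that
\[
n\int_0^{1/n}|e^{\iota2\pi hu}-1|^2du=2\Big(1-\frac{\sin y}{y}\Big)\ge\min\{1,h^2/n^2\}.
\]
Indeed, the middle expression is at least $1$ for $|y|\ge2$ and at least $4y^2/15$ for $|y|\le2$. Parseval's identity now gives
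\begin{equation}\label{mod}
\|F_n*S_0-S_0\|_2^2=\sum_h\min\{1,h^2/n^2\}\|R_h\|_F^2
\le\beta^4\sup_{0\le u\le1/n}\|\Phi_0(\cdot+u)-\Phi_0\|_2^2 .
\end{equation}
Obtain $\bar\Psi$ from $\Psi$ by truncating the real and imaginary part of each entry to $[-b,b]$. The entries of $\Phi_0$ have modulus at most $b$, so $\|\bar\Psi-\Phi_0\|_2^2\le\cR$.

Let $\varphi$ be the real or imaginary part of an entry of $\bar\Psi$ whose partition has $J$ intervals. One period splits into at most $2rJ$ intervals on which $\varphi$ is monotone. Its total variation over a period, including jumps, is therefore at most $8rJb$. It follows that
\[
\int|\varphi(f+u)-\varphi(f)|^2df\le2b\cdot u\cdot8rJb .
\]
Summing over entries, for $0\le u\le1/n$,
\[
\|\bar\Psi(\cdot+u)-\bar\Psi\|_2^2\le32b^2\sum_g\cC(T_g)/n\le32b^2\cR .
\]
By the triangle inequality, the right side of (\ref{mod}) is at most $C\cR$. $\quad\blacksquare$

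We need two properties of the models. First, any $T,T'$ are contained in a model $U$ with
\begin{equation}\label{sub}
\cC(U)\le\cC(T)+\cC(T').
\end{equation}
To construct $U$, take the union of the entry sets and the common refinement of the partitions. A common refinement has no more intervals than the two partitions together. Also, $y\ln(em^2/y)$ is increasing and concave on $[0,m^2]$ and vanishes at zero. These facts give (\ref{sub}).

Second,
\begin{equation}\label{kraft}
\sum_T2^{\dim(T)/2}e^{-\cC(T)}\le2 .
\end{equation}
Indeed, a partition with $J$ intervals is a binary forest with $2J-M$ nodes, coded by one bit per node. There are thus at most $4^J/2$ such partitions, each contributing dimension at most $2rJ$. The sum over the partitions of one entry is at most $\frac12\sum_{J\ge1}(4\cdot2^re^{-r-2})^J\le\frac12$. Since $\binom{m^2}{j}\le(em^2/j)^j$, the models with $|\mathcal A|=j$ contribute at most $2^{-j}$ to (\ref{kraft}).

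Put $\eta=1/(2\kappa^2)$ and $\zeta=-a^2\xi$, and define
\[
Z_g=\max_T\Big\{\frac{\|P_T\zeta^g\|_2^2}{\eta^2\lambda_0^2}-\cC(T)\Big\}\ge0 .
\]
We have $\eta\lambda_0=24a/\sqrt n$, and $K_0\sum_k\|A_k\|_F^2=(n/2)\|A\|_2^2$ for any $A$ that is constant on cells. The fraction above is therefore the exponent in Lemma 2(iii). By (\ref{kraft}), $\E e^{Z_g}\le2$, whence
\begin{equation}\label{Z}
\E Z_g\le1,\qquad P(Z_g>\tau)\le2e^{-\tau},\qquad\E(Z_g-\tau)_+\le2e^{-\tau}.
\end{equation}
By the definition of $Z_g$,
\begin{equation}\label{noise}
\|P_T\zeta^g\|_2\le\eta\lambda_0\sqrt{\cC(T)+Z_g}\quad\text{for all }T .
\end{equation}
The next lemma shows that selection amplifies an arbitrary, possibly data-dependent, perturbation by at most $1/(1-\eta)$.

{\it LEMMA 4 (Selection)}. If $Y^g=\Phi_0^g+u+\zeta^g$, then the output of Step 2 satisfies
\[
(1-\eta)\|W^g-\Phi_0^g\|_2\le\|u\|_2+v_g,
\]
where
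\[
v_g=\begin{cases}
2\|\Phi_0^g-P_{T_g}\Phi_0^g\|_2+2\lambda_0\sqrt{\cC(T_g)}+\lambda_0\sqrt{Z_g},&g\notin\cW,\\
2\|\Phi_0^g\|_2+\lambda_0\sqrt{(Z_g-\tau)_+},&g\in\cW .\quad\bullet
\end{cases}
\]

{\it PROOF}. Drop the index $g$ from $Y,W,\zeta,Z$. Write $\theta=\Phi_0^g$, $T_0=T_g$, $\theta_0=P_{T_0}\theta$, $e_0=\|\theta-\theta_0\|_2$ and $\cC_0=\cC(T_0)$.

{\it Case 1: $g\notin\cW$ and the block is kept.} Choose $U$ containing $\hat T$ and $T_0$ as in (\ref{sub}), and let $y=\|P_UY-\theta_0\|_2$. Optimality of $\hat T$ against $U$ gives
\begin{equation}\label{c1}
\|P_UY-W\|_2^2=\|P_UY\|_2^2-\|P_{\hat T}Y\|_2^2\le\lambda_0^2\big(\cC(U)-\cC(\hat T)\big)\le\lambda_0^2\cC_0 .
\end{equation}
Optimality against $T_0$ gives
\[
\lambda_0^2\big(\cC(\hat T)-\cC_0\big)\le\|P_{\hat T}Y\|_2^2-\|P_{T_0}Y\|_2^2\le\|P_UY-P_{T_0}Y\|_2^2\le y^2 .
\]
The last step holds because $P_{T_0}Y$ is the point of $T_0$ nearest to $P_UY$. Hence $\lambda_0^2\cC(U)\le y^2+2\lambda_0^2\cC_0$, and (\ref{noise}) yields
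\[
y\le e_0+\|u\|_2+\|P_U\zeta\|_2\le e_0+\|u\|_2+\eta y+\eta\lambda_0\big(\sqrt{2\cC_0}+\sqrt Z\big).
\]
By (\ref{c1}), $\|W-\theta\|_2\le\lambda_0\sqrt{\cC_0}+y+e_0$. The claim follows because $\eta\le1/2$.

{\it Case 2: $g\notin\cW$ and the block is discarded.} Then $g$ is off-diagonal, $\|P_{T_0}Y\|_2^2\le\lambda_0^2(\cC_0+\tau)$ and $\lambda_0\sqrt\tau<\eta\|\theta\|_2$. Therefore
\begin{align*}
\|\theta\|_2&\le e_0+\|P_{T_0}Y\|_2+\|u\|_2+\|P_{T_0}\zeta\|_2\\
&\le e_0+\eta\|\theta\|_2+\|u\|_2+2\lambda_0\sqrt{\cC_0}+\lambda_0\sqrt Z .
\end{align*}
This proves the claim, since $W=0$.

{\it Case 3: $g\in\cW$.} The claim is immediate if the block is discarded. Otherwise $\|W\|_2^2>\lambda_0^2(\cC(\hat T)+\tau)$, and (\ref{noise}) gives
\[
\|W\|_2\le\|\theta\|_2+\|u\|_2+\eta\|W\|_2+\lambda_0\sqrt{(Z-\tau)_+}.
\]
Now use $\|W-\theta\|_2\le\|W\|_2+\|\theta\|_2$. $\quad\blacksquare$

{\it PROOF OF THEOREM 1}. Let $\Phi$ be the current iterate and $\Delta=\Phi-\Phi_0$. Since $\Phi^{-1}-S_0=-\Phi^{-1}\Delta\Phi_0^{-1}$,
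\[
Y=\Phi_0+\big(\Delta-a^2\Phi^{-1}\Delta\Phi_0^{-1}\big)-a^2(\E\tilde S-S_0)+\zeta .
\]
At each frequency, express $\Delta$ in an eigenbasis of $\Phi$ on the left and of $\Phi_0$ on the right. The map $\Delta\mapsto\Delta-a^2\Phi^{-1}\Delta\Phi_0^{-1}$ multiplies each entry by a number in $[0,1-a^2/b^2]=[0,1-2\eta]$. Lemma 4 and Minkowski's inequality thus give
\[
(1-\eta)\|W-\Phi_0\|_2\le(1-2\eta)\|\Phi-\Phi_0\|_2+\Xi,\qquad
\Xi=a^2\|\E\tilde S-S_0\|_2+\Big(\sum_gv_g^2\Big)^{1/2}.
\]
The variable $\Xi$ is the same at every iteration. Step 3 is the Frobenius projection onto a convex set containing every $\Phi_0(f)$, so it does not increase the error. The initial error is at most $b\sqrt{mp}$, and $(1-2\eta)/(1-\eta)\le e^{-\eta}$. After at least $\kappa^2\ln n$ iterations,
\[
\|\hat\Phi-\Phi_0\|_2\le\|\hat W-\Phi_0\|_2\le b\sqrt{mp/n}+\Xi/\eta .
\]
By Lemma 3 and (\ref{floor}), for every realization of the data,
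\[
\|\hat W-\Phi_0\|_2^2\le C\Big(\cR+\frac1n\sum_{g\notin\cW}Z_g+\frac1n\sum_{g\in\cW}(Z_g-\tau)_+\Big).
\]
Taking expectations and using (\ref{Z}) and (\ref{floor}) proves (\ref{oracle}). If $\tau\ge\ln p$, then $p^2e^{-\tau}/n\le p/n\le C\cR$. Finally, all $Z_g\le\tau$ with probability at least $1-2p^2e^{-\tau}$, which proves (\ref{hp}). $\quad\blacksquare$

\subsection{PROOF OF THEOREM 2}\label{appB}
In this appendix, constants may also depend on $r,\gamma,L$.

{\it Upper bounds.} The loss of $\hat\Phi$ never exceeds $b^2mp$. The chosen $\tau$ satisfies $1\le\tau\le\ln(ep^2/s)$ and $p^2e^{-\tau}\le p+s$. A block in $\cW$ has squared norm at most $\min\{b^2m,C\tau/n\}$, and at most $2s$ such blocks are nonzero. Theorem 1 therefore gives
\[
\E\|\hat\Phi-\Phi_0\|_2^2\le C\Big(\sum_g\cR_g+\Lambda+\frac{p+s}{n}\Big).
\]
In $\mathcal F_{\rm band}$, each of the at most $p+2s$ nonzero blocks belongs to a model of complexity at most $(r+3)m^2M$. This proves the upper bound in (\ref{mm1}).

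For $\mathcal F_\gamma$ we may assume $\vartheta\le1$. Let $J$ be the power of two with $J\le\vartheta^{-1/(2\gamma+1)}<2J$, and let $\Psi$ be the Fourier series of $\Phi_0$ truncated to $|h|\le J$. Then
\[
\|\Phi_0-\Psi\|_2^2\le L^2mpJ^{-2\gamma},\qquad
\|\partial_f^r\Psi\|_2^2\le CmpJ^{2r-2\gamma},\qquad
\|\partial_f\Psi\|_2^2\le CmpJ^2 .
\]
Taylor's formula with integral remainder, on $J$ equal subintervals of $[0,1/2]$, gives a piecewise polynomial $Q$ of degree less than $r$ with
\[
\|\Psi-Q\|_2^2\le CJ^{-2r}\|\partial_f^r\Psi\|_2^2\le CmpJ^{-2\gamma}.
\]
The zero blocks of $\Phi_0$ are zero in $\Pi Q$. Every other block of $\Pi Q$ lies in a model with $\min\{J,N\}$ intervals per entry.

By maximality of $N$, we have $1/N\le4(m+\ln n)/n$. Hence
\[
\|\Psi-\Pi\Psi\|_2^2\le N^{-2}\|\partial_f\Psi\|_2^2\le Cmp\,\frac{J^2(m^2+\ln^2n)}{n^2}\le CmpJ\vartheta .
\]
The last step uses $Jm/n\le J\vartheta\le1$ and $J\ln^2n\le n^{1/(2\gamma+1)}\ln^2n\le Cn$. Since
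\[
\|\Phi_0-\Pi Q\|_2\le\|\Phi_0-\Psi\|_2+\|\Psi-\Pi\Psi\|_2+\|\Psi-Q\|_2,
\]
we obtain $\sum_g\cR_g\le Cmp(J^{-2\gamma}+J\vartheta)\le Cmp\,\vartheta^{2\gamma/(2\gamma+1)}$, as required.

{\it Lower bounds: reduction to packing.} Let $\phi=(a+b)/2$. Consider $\Phi_\Delta=\phi I+\Delta$, where $\Delta(f)$ is real, symmetric and even in $f$, with $\|\Delta(f)\|\le(b-a)/2$. This is the inverse PSD of a real process satisfying (B1). Let $P_\Delta$ be the law of the data and $\Sigma_\Delta$ its covariance.

The eigenvalues of $\phi\Sigma_\Delta$ are at least $1/2$, and $y-1-\ln y\le(y-1)^2$ for $y\ge1/2$. A block Toeplitz matrix with $n$ block rows and symbol $A$ has squared Frobenius norm at most $n\|A\|_2^2$. The Kullback--Leibler divergence therefore satisfies
\begin{equation}\label{KL}
{\rm KL}(P_\Delta,P_0)\le\tfrac12\|\phi\Sigma_\Delta-I\|_F^2\le\tfrac n2\|\phi\Phi_\Delta^{-1}-I\|_2^2\le\tfrac n2\beta^2\|\Delta\|_2^2 .
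\end{equation}
We use Fano's inequality in the form of \cite[Theorem 2.5]{Tsybakov}. Suppose that $0,\Delta_1,\dots,\Delta_H$, with $H\ge2$, are at mutual distance at least $\varrho$, and that ${\rm KL}(P_{\Delta_j},P_0)\le(\ln H)/10$ for all $j$. Then every estimator has risk at least $c\varrho^2$ at one of these points. Below, $\bar d=1+s/p$, so that $\vartheta=m\bar d/n$.

{\it Lower bounds: unknown values on a fixed graph.} Let $k_0=\lfloor\bar d\rfloor$, $p_1=\lfloor p/k_0\rfloor$ and $D=mk_0$. The graph made of $p_1$ disjoint cliques of size $k_0$ has at most $s$ edges.

A uniformly random symmetric $D\times D$ sign matrix has expected norm at most $C\sqrt D$ \cite[Sec.~4.4]{Vershynin}. By Markov's inequality, for an absolute constant $C_1$, a fraction at least $e^{-1/16}$ of these matrices have norm at most $C_1\sqrt D$.

For an integer $J\ge1$, consider arrays $(A_{ij})_{i\in[p_1],j\in[J]}$ of such matrices. An array has $n_0=p_1JD(D+1)/2$ free signs, and there are at least $2^{n_0}e^{-n_0/16}$ arrays. By Hoeffding's inequality, a Hamming ball of radius $n_0/4$ has at most $2^{n_0}e^{-n_0/8}$ points. Greedy selection gives $H\ge e^{n_0/16}$ arrays at mutual Hamming distance greater than $n_0/4$. In particular $H\ge2$.

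For $\mathcal F_{\rm band}$, let $\psi$ be the indicator of $(0,1)$. For $\mathcal F_\gamma$, let it be a fixed nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)$. For each array define, on $|f|\le1/2$,
\[
\Delta(f)=\delta\sum_{j=1}^J\psi(2J|f|-j+1)\operatorname{diag}(A_{1j},\dots,A_{p_1j},0),\qquad
\delta^2=c_1\min\{J/n,1/D\}.
\]
Then $\|\Delta(f)\|\le C_1\sqrt{c_1}$ and
\[
\|\Delta\|_2^2=\delta^2p_1D^2\int\psi^2\asymp c_1\,mp\min\{1,J\vartheta\}.
\]
The mutual squared distances are at least half of $\|\Delta\|_2^2$. By (\ref{KL}), the divergences are at most $c_1\beta^2n_0$. For small $c_1$, the eigenvalue bounds and Fano's condition hold, and the risk is at least $c\,mp\min\{1,J\vartheta\}$.

For $\mathcal F_{\rm band}$, take $J=M$. This gives the lower bound $c\min\{mp,m^2M(p+s)/n\}$.

For $\mathcal F_\gamma$, take $J=\lceil\vartheta^{-1/(2\gamma+1)}\rceil$. We must check (\ref{sob}). Since $\|\partial_f^r\Delta\|_2\le CJ^r\|\Delta\|_2$, H\"older's inequality bounds the left side of (\ref{sob}) by
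\[
CJ^{2\gamma}\|\Delta\|_2^2\le Cc_1\,mp\,J^{2\gamma}\min\{1,J\vartheta\}\le Cc_1\,mp .
\]
This is at most $L^2mp$ for small $c_1$. The resulting lower bound is $c\,mp\min\{1,\vartheta^{2\gamma/(2\gamma+1)}\}$.

{\it Lower bounds: unknown graph.} It remains to prove the lower bound $c\min\{mp,\Lambda\}$. If $p^2/s$ is below an absolute constant, then $\Lambda\le Cs/n\le Cmp\vartheta$ and the preceding bounds suffice. So assume that $p^2/s$ is large.

Let $p_2=\lfloor p/2\rfloor$ and $k_1=\lceil2s/p_2\rceil\le6\bar d$. Build a bipartite graph on $p_2+p_2$ nodes by adding $s$ edges one at a time, keeping all degrees at most $k_1$. At each step, at most $s/k_1\le p_2/2$ nodes on each side are saturated. Thus at least $p_2^2/4-s\ge p^2/40$ edges are available, and at least $(p^2/(40s))^s$ distinct graphs arise.

The number of these graphs sharing at least $s/2$ edges with a given one is at most
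\[
2^s\sum_{j\le s/2}\binom{p_2^2}{j}\le(2ep^2/s)^{s/2}.
\]
Since $p^2/s$ is large, greedy selection gives $H\ge(ep^2/s)^{s/4}\ge2$ graphs, any two of which differ in more than $s$ edges.

By \cite{MSS}, the edges of any graph of maximum degree at most $k_1$ can be signed so that the largest eigenvalue of the signed adjacency matrix $A$ is at most $2\sqrt{k_1}$. For a bipartite graph the spectrum is symmetric, so $\|A\|\le2\sqrt{k_1}$. Choose such a signing for each graph and set
\[
\Delta=\delta A\otimes I_m,\qquad\delta^2=c_1\min\Big\{\frac1{\bar d},\frac{\ln(ep^2/s)}{mn}\Big\}.
\]
For small $c_1$, these constant perturbations give members of both classes. They satisfy $\|\Delta\|_2^2=2sm\delta^2$, and their mutual squared distances are at least as large. By (\ref{KL}), Fano's condition holds. The risk is therefore at least $c\,sm\delta^2\ge c\min\{mp,\Lambda\}$, because $s/\bar d\ge\min\{s,p\}/2$. Taking the larger of the two lower bounds completes the proof. $\quad\blacksquare$

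\subsection{PROOFS OF THEOREMS 3 AND 4}\label{appC}
Here $\hat S_k$ refers to the bands of Sec.~\ref{fixed}, and $S_{0k}=S_0(\tilde f_k)$.

{\it PROOF OF THEOREM 3}. As in \cite{LW} and \cite[Lemma 1]{T25}, the norm constraint makes the problem convex. On the constraint set, the likelihood term is $1/(4b^2)$-strongly convex. The penalty becomes convex after adding $m\sqrt M\mu\|\Omega\|_F^2/2$. By (\ref{lam}), $\bar{\mathcal L}$ is $1/(8b^2)$-strongly convex. It tends to infinity when an eigenvalue tends to zero, so a unique minimizer exists. With $\Delta=\hat\Omega-\Omega_0$ and $\bar{\mathcal L}'$ the directional derivative,
\begin{equation}\label{basic}
0\ge\bar{\mathcal L}(\hat\Omega)-\bar{\mathcal L}(\Omega_0)\ge\bar{\mathcal L}'(\Omega_0;\Delta)+\frac{\|\Delta\|_F^2}{16b^2}.
\end{equation}
Let $\mathcal S=\{g:\Omega_0^g\ne0\}$, so that $|\mathcal S|\le p+2s$. We use three events.
\begin{itemize}
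\item By Lemma 2(i), $\tilde S_k=\hat S_k$ for all $k$, except with probability at most $pMn^{-4}e^{-\tau}\le p^2e^{-\tau}$.
\item By Lemma 2(iii) with $D=2m^2M$, except with probability at most $p^2e^{-\tau}$, every $g$ satisfies
\[
\|\xi^g\|_F\le17\beta\sqrt{(m^2M+\tau)/K}=(1-\alpha)m\sqrt M\lambda .
\]
\item By Lemma 2(iii) and Jensen's inequality for the average over $g\in\mathcal S$, except with probability at most $e^{-z}$,
\[
\sum_{g\in\mathcal S}\|\xi^g\|_F^2\le288\beta^2|\mathcal S|(m^2M+z)/K .
\]
\end{itemize}
Work on their intersection. The likelihood term contributes $\sum_k\langle\hat S_k-S_{0k},\Delta_k\rangle$ to $\bar{\mathcal L}'(\Omega_0;\Delta)$, and $\hat S_k-S_{0k}=\xi_k+(\E\tilde S_k-S_{0k})$. For $g\notin\mathcal S$, the penalty contributes at least $(1-\alpha)m\sqrt M\lambda\|\Delta^g\|_F$, which dominates $|\langle\xi^g,\Delta^g\rangle|$.

For $g\in\mathcal S$, penalty terms whose argument vanishes at $\Omega_0$ contribute a nonnegative amount. All other terms have argument at least $\omega$, and hence slope at most $\rho'_\lambda(\omega)$. The entrywise $\ell_1$ norm of $\Delta^g$ is at most $m\sqrt M\|\Delta^g\|_F$. So the penalty on this block contributes at least $-m\sqrt M\rho'_\lambda(\omega)\|\Delta^g\|_F$.

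Inserting these bounds and Lemma 2(ii) into (\ref{basic}) gives
\[
\frac{\|\Delta\|_F}{16b^2}\le B+\frac{4\beta\sqrt{\kappa pM}}{n^2}
+\sqrt{|\mathcal S|}\Big(17\beta\sqrt{\frac{m^2M+z}{K}}+m\sqrt M\rho_\lambda'(\omega)\Big),
\]
which implies (\ref{new}).

For the last assertion, use $F_n(f)\le1/(4nf^2)$ on $|f|\le1/2$. The Fourier frequencies of band $k$ lie at distances $(j-\frac12)/n$ from the nearer end of its interval, with at most two frequencies for each $j\in[K]$. The Fej\'er kernel centered at such a frequency has mass at most $1/(2j-1)$ outside the interval. By (\ref{fejer}), $\|\E\hat S_k-S_{0k}\|\le2\beta\ln(eK)/K$. Thus $B^2\le4\beta^2mpM\ln^2(eK)/K^2\le CmpM/K$. $\quad\blacksquare$

{\it PROOF OF THEOREM 4}. Constants here may depend on $m$ and $M$.

(i) We use the dichotomy between noise and shrinkage bias that is familiar for the lasso in regression \cite{Bellec}. Put $\ell_n=\sqrt{\ln p/n}$ and $E_k=\hat S_k-S_0$. Since the process is white, the vectors $d(l/n)$, $0<l<n/2$, are exactly independent circular Gaussian vectors with covariance $S_0$. We first record two facts that do not involve $\lambda$ or $\alpha$.

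First, each entry of $E_k$ has variance $O(1/n)$. Hence the sum of $\|E^g\|_F^2$ over the $p$ ordered blocks of the matching is $O_P(p/n)$.

Second, choose one node from each matched pair and take its first attribute. This gives $p/2$ independent white series with a common variance $v\in[2/3,2]$. Split them into sets $\mathcal I$ and $\mathcal J$ of size $p/4$. With probability at least $1-pe^{-cK}$, every $i\in\mathcal I$ has $[\hat S_1]_{ii}\ge v/2$. Given series $i$, the variables $|[\hat S_1]_{ij}|^2$, $j\in\mathcal J$, are independent exponentials with mean $v[\hat S_1]_{ii}/K$. The probability that all of them are below $\frac12\ln p$ times this mean is
\[
(1-p^{-1/2})^{p/4}\le e^{-\sqrt p/4}.
\]
A union bound over $i$ shows that, with probability tending to one, $p/4$ distinct non-edge blocks have $\|E^g\|_F\ge c_2\ell_n$.

Now let $\hat\Omega$ be a lasso minimizer. We may assume $\|\hat\Omega-\Omega_0\|_F\le1/4$, since $p\ell_n^2\to0$. Then $\frac14I\preceq\hat\Phi_k\preceq\frac74I$, and all matched blocks of $\hat\Omega$ are nonzero. The matrices $V_k=\hat\Phi_k^{-1}-S_0$ satisfy $\|V\|_F\le8\|\hat\Omega-\Omega_0\|_F$.

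The optimality condition is $V^g=E^g+\Gamma^g$, where $\Gamma^g$ is a subgradient of the penalty on block $g$. The subgradient can be taken Hermitian, because the penalty is invariant under conjugate transposition. On an off-diagonal block, the penalty is convex, positively homogeneous, and lies between $\lambda\|\cdot\|_F$ and $m\sqrt M\lambda\|\cdot\|_F$. Thus $\|\Gamma^g\|_F\le m\sqrt M\lambda$ always, and $\|\Gamma^g\|_F\ge\lambda$ when $\hat\Omega^g\ne0$.

If $m\sqrt M\lambda\le c_2\ell_n/2$, the non-edge blocks give $\|V\|_F\ge c_2\sqrt p\,\ell_n/4$. Otherwise the matched blocks give
\[
\|V\|_F\ge\lambda\sqrt p-O_P(\sqrt{p/n})\ge c\sqrt p\,\ell_n
\]
with probability tending to one. This proves (i).

(ii) In both cases $m\sqrt M\mu=1/18=\beta_{\min}^2/8$, so Theorem 3 applies for large $n$. We have $B=0$, $\omega=1/(2m)$ and $\lambda=O(\ell_n)$. For SCAD, $\rho_\lambda'(\omega)=0$ eventually. For log-sum,
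\[
\rho_\lambda'(\omega)^2\le(\lambda\epsilon/\omega)^2=O(\ln^2p/n^2)=o(1/n).
\]
Since $2p^2e^{-\tau}=2/p\to0$ and $z$ is arbitrary, (\ref{new}) gives the claim. $\quad\blacksquare$

\end{document}
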